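# Sharp Generalization Bounds for Localized Median Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

LOCMEDBOOST predicts by a weighted median of base regressors, with weights that depend on the input through Lipschitz confidence functions. We determine, up to a constant factor, how far the error of such a median can exceed its robust training error, in every input dimension $d\ge2$ and for every pseudodimension $p$ of the base class. Compared to Kégl's bound, the exponent of the inverse margin $1/\rho$ drops from $d+2$ to $d$, and both the logarithmic factor in the sample size and the lower bound on the confidences disappear. For $d\ge3$, the complexities of the regressors and of the confidences add up. In the plane they interact through a factor $\min\{p,\log(e/\rho)\}$, which we prove to be necessary. On the line our bound is sharp once $p$ exceeds a multiple of $\log(1/\rho)$. We also obtain fast rates when the robust training error is small.

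## 1 Introduction

Kégl's MEDBOOST [2] carries ADABOOST over to regression by replacing the weighted vote with a weighted median. Its localized version, LOCMEDBOOST, multiplies the weight of each base regressor by a confidence function of the input. The most general error bound of [1], Theorem 5, covers this case and extends a classification bound of Meir, El-Yaniv, and Ben-David [3]. Suppose that the base regressors have pseudodimension $p$, and that the confidences are $L$-Lipschitz functions of $d$ variables bounded below by $a$. The theorem bounds the excess of the error over the $\rho$-robust training error by

$$
O\left(\frac1{\sqrt n}\left(\frac{(L/(a\rho))^d\,p\log^2(n/p)}{\rho^2}+\log\frac1\delta\right)^{1/2}\right). \tag{1}
$$

We replace (1) by $O\big(\sqrt{(\Phi(\rho)+\log(1/\delta))/n}\big)$, where

$$
\Phi(\rho)=\begin{cases}
(p+L)\,\rho^{-2p/(p+1)} & \text{if } d=1,\\[3pt]
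p/\rho^{2}+(L/\rho)^2\min\{p,\log(e/\rho)\} & \text{if } d=2,\\[3pt]
p/\rho^{2}+(L/\rho)^d & \text{if } d\ge3.
\end{cases} \tag{2}
$$

For $L\ge1$ and small $\rho$ we prove a matching lower bound. It holds for all $p$ if $d\ge2$, and for $p\ge C\log(1/\rho)$ if $d=1$.

Later improvements of the margin bounds of [4] have mostly concerned constant confidences. For voting classifiers, lower bounds were given in [5] and sharper upper bounds in [6, 7, 8]. The number of points that a vote can shatter with margin $\rho$ is $O(p/\rho^2)$, which is tight for $p\ge C\log(1/\rho)$ [9], and it is $O_p(\rho^{-2p/(p+1)})$ for fixed $p$ [10]. Input-dependent weights can be handled by Rademacher averages [11, 12]. For Lipschitz confidences, the direct application of that method gives a term $(L/\rho)n^{-1/d}$ if $d\ge3$, and $(L/\rho)\sqrt{(\log n)/n}$ if $d=2$. Our upper bound for $d\ge3$ rests on a standard chaining estimate. The main new work lies in the cases $d\le2$, where random signs have to be replaced by a discrepancy argument, and in the lower bounds.

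Section 2 expresses the errors of a weighted median through a margin function. Section 3 shows that margin functions shatter $O(\Phi(\rho))$ points. Section 4 derives the error bounds, and Section 5 proves the lower bounds.

## 2 The LOCMEDBOOST regressor and its margin

Fix a precision $\epsilon>0$ and let $\mathcal X=[0,1]^d$. The sample $D_n$ consists of $n$ independent points $Z_i=(X_i,Y_i)$ with a common distribution $\mathcal D$ on $\mathcal X\times\mathbb R$. Its empirical distribution is $\mathbf P_n$. The class $\mathcal H$ of base regressors has pseudodimension at most $p$, where $p\ge2$ is an integer. This means that the sets $\{(\mathbf x,y):h(\mathbf x)>y\}$ have VC dimension at most $p$. Base confidences are taken from

$$
\mathcal K_L=\big\{\kappa:\mathcal X\to[0,1]\ :\ |\kappa(\mathbf x)-\kappa(\mathbf x')|\le L\|\mathbf x-\mathbf x'\|_\infty\big\}.
$$

The scales of the inputs and of the confidences are left implicit in [1]. They must be fixed, since dilating the inputs makes $L$ arbitrarily small without changing any error. A cube of side $s$ with confidences at most $b$ reduces to our setting on replacing $L$ by $Ls/b$ and $\rho$ by $\rho/b$.

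Throughout, $C$ and $c$ are positive constants that depend only on $d$ and may change from line to line. We write $[m]=\{1,\dots,m\}$, and we assume that the suprema below are measurable.

A *combined regressor* $f\in\mathcal C$ is specified by finitely many triples $(\alpha_t,h_t,\kappa_t)$ with $h_t\in\mathcal H$, $\kappa_t\in\mathcal K_L$, $\alpha_t\ge0$, and $\sum_t\alpha_t=1$. Let $c_f(\mathbf x)=\sum_t\alpha_t\kappa_t(\mathbf x)$. Following [1], for $0\le\rho<c_f(\mathbf x)$ put

$$
f_{\rho+}(\mathbf x)=\min\Big\{h_j(\mathbf x):\ \sum_t\alpha_t\kappa_t(\mathbf x)I\{h_t(\mathbf x)>h_j(\mathbf x)\}<\frac{c_f(\mathbf x)-\rho}2\Big\}.
$$

Define $f_{\rho-}(\mathbf x)$ in the same way, with a maximum and with $I\{h_t(\mathbf x)<h_j(\mathbf x)\}$. For $\rho\ge c_f(\mathbf x)$ put $f_{\rho\pm}(\mathbf x)=\pm\infty$. The prediction is the weighted median $f=f_{0+}$. The *error* and the *$\rho$-robust training error*, denoted by $L(f)$ and $L^{(\rho)}(f)$ in [1], are

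$$
R(f)=\mathbf P_{\mathcal D}\big[|f(X)-Y|>\epsilon\big],\qquad
R^{(\rho)}(f)=\mathbf P_n\big[f_{\rho+}(X)>Y+\epsilon\ \text{ or }\ f_{\rho-}(X)<Y-\epsilon\big].
$$

We define one-sided rewards and margins by

$$
\theta_h^{\pm}(\mathbf x,y)=1-2I\{\pm(h(\mathbf x)-y)>\epsilon\},\qquad
M_f^\pm=\sum_t\alpha_t\kappa_t\theta_{h_t}^\pm,\qquad M_f=\min\{M_f^+,M_f^-\}.
$$

Both $\{\theta_h^+\}$ and $\{\theta_h^-\}$ have VC dimension at most $p$. For the second class, note that on a finite shattered set a small shift of the responses turns weak inequalities into strict ones.

**Lemma 1** *For $f\in\mathcal C$ and $\rho\ge0$,*

$$
R^{(\rho)}(f)=\mathbf P_n[M_f\le\rho],\qquad \mathbf P_{\mathcal D}[M_f^+\le0]\le R(f)\le\mathbf P_{\mathcal D}[M_f\le0].
$$

**Proof.** Fix $(\mathbf x,y)$, and let $W$ be the total weight $\alpha_t\kappa_t(\mathbf x)$ of the regressors above $y+\epsilon$. Then $f_{\rho+}(\mathbf x)\le y+\epsilon$ if and only if $W<(c_f(\mathbf x)-\rho)/2$, that is, $M_f^+>\rho$. In the same way, $f_{\rho-}(\mathbf x)\ge y-\epsilon$ if and only if $M_f^->\rho$. Finally, if $f(\mathbf x)<y-\epsilon$, more than half of the weight lies below $y-\epsilon$, so $M_f^-<0$. ∎

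## 3 Shattering points with a margin

Let $\mathcal M$ be a class of real functions and let $z_1,\dots,z_m$ be points. A set $S\subseteq[m]$ is *cut out* at level $r$ with gap $\gamma$ if some $M\in\mathcal M$ satisfies $M(z_i)\le r$ for $i\in S$ and $M(z_i)\ge r+\gamma$ for $i\notin S$. The points are *$\gamma$-shattered* if all sets are cut out at a common level. Let $V_\gamma(\mathcal M)$ be the largest number of $\gamma$-shattered points. If $V_\gamma(\mathcal M)\le V$ for an integer $V\ge1$, then by Sauer's lemma the number of sets cut out of any $m$ points at a given level is at most

$$
(e\max\{m,V\}/V)^V. \tag{3}
$$

**Theorem 1** *For all $L\ge0$ and $0<\gamma\le1$, we have $V_\gamma(\{M_f:f\in\mathcal C\})\le C\Phi(\gamma)$.*

As in [10], we rule out shattering by finding a weighting of the points that has small correlation with every base hypothesis. The first lemma controls the part of a confidence function that remains after its low frequencies are removed. It adapts the Fourier argument of Bobkov and Ledoux [13]. For an integer $N\ge0$, write $s=\max\{N,L\}$ and

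$$
A(N)=\begin{cases}L/\sqrt s&\text{if } d=1,\\ L\sqrt{\log(e+m/s^2)}&\text{if } d=2.\end{cases}
$$

**Lemma 2** *Let $d\le2$ and $L\ge1$. There are linear operators $J_N$ of rank at most $N^d$, with $J_0=0$, that have the following property. For any $\mathbf x_1,\dots,\mathbf x_m\in\mathcal X$ and $\mathbf u\in\mathbb R^m$, the seminorm*

$$
T_{N,\mathbf u}(\mathbf w)=\sup_{\kappa\in\mathcal K_L}\Big|\sum_{i=1}^m w_iu_i(\kappa-J_N\kappa)(\mathbf x_i)\Big|
$$

*is at most $\|\mathbf u\|_2\|\mathbf w\|_2$. Moreover, $\mathbf E\,T_{N,\mathbf u}(\mathbf w)\le CA(N)\|\mathbf u\|_2$ for every random vector $\mathbf w$ with $\mathbf E\,\mathbf w\mathbf w^\top\preceq \mathrm{Id}$.*

**Proof.** Extend functions on $\mathcal X$ to be even and 2-periodic in each variable. This preserves Lipschitz constants. For $N\ge1$, the Jackson kernel provides an even, nonnegative trigonometric polynomial of degree less than $N$ whose integral over $[-1,1]$ is 1 and whose first absolute moment is at most $C/N$. Let $J_N$ be convolution with this kernel in each variable. Then $J_N\kappa\in\mathcal K_L$ and $\|\kappa-J_N\kappa\|_\infty\le CL/N$. The range of $J_N$ lies in the span of the functions $\phi_{\mathbf k}$, $\mathbf k\in\{0,\dots,N-1\}^d$, of the orthonormal cosine basis of $L_2(\mathcal X)$. These functions satisfy $|\phi_{\mathbf k}|\le2$.

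For every $N\ge0$, the function $\psi=\kappa-J_N\kappa$ is $2L$-Lipschitz and satisfies $|\psi|\le\min\{1,CL/s\}$. This proves the first claim. Parseval's identity for $\psi$ and its gradient gives

$$
\sum_{\mathbf k}(s^2+|\mathbf k|^2)\,\hat\psi_{\mathbf k}^2\le CL^2 .
$$

Let $Q=\lceil\sqrt{ms}\rceil$ if $d=1$, and $Q=\lceil\sqrt m\rceil$ if $d=2$. Replacing $\psi$ by $J_Q\psi$ changes the expected supremum by at most $C(L/Q)\sqrt m\|\mathbf u\|_2\le CA(N)\|\mathbf u\|_2$. The operator $J_Q$ does not increase the absolute value of any cosine coefficient. Also, $\mathbf E(\sum_iw_iu_i\phi_{\mathbf k}(\mathbf x_i))^2\le4\|\mathbf u\|_2^2$. By the Cauchy–Schwarz inequality, the expected supremum for $J_Q\psi$ is therefore at most

$$
CL\|\mathbf u\|_2\Big(\sum_{\mathbf k\in\{0,\dots,Q-1\}^d}\frac1{s^2+|\mathbf k|^2}\Big)^{1/2}.
$$

The sum is at most $C/s$ if $d=1$, and at most $C\log(e+m/s^2)$ if $d=2$. ∎

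Next we decompose the rewards into a chain, as in Matoušek's discrepancy bound [14], and remove a different number of frequencies at each link. The weighting is found by the Gaussian partial coloring method of Gluskin and Giannopoulos; see [15], which also describes the use of Gaussian correlation in this method. We need two known results.

- *Haussler's bound* [16]. There is an absolute constant $B\ge1$ such that, for $0<\eta\le1$, every $\Theta\subseteq\{\pm1\}^m$ of VC dimension at most $p$ contains a net of Hamming radius $\eta m$ and size at most $(B/\eta)^p$.
- *The Gaussian correlation inequality* [17]. Under a centered Gaussian measure, the probability of a finite intersection of closed, origin-symmetric convex sets is at least the product of their probabilities.

**Lemma 3** *Let $d\le2$, $L\ge1$, and $\mathbf x_1,\dots,\mathbf x_m\in\mathcal X$. Let $\Theta\subseteq\{\pm1\}^m$ have VC dimension at most $p$. Suppose that the nonnegative integers $b,N_0,N_1,\dots$ satisfy*

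$$
4^{pb}\le m/200,\qquad \sum_{l\ge0}4^{pl}N_l^d\le m/2. \tag{4}
$$

*Then there is a $\mathbf w\in\mathbb R^m$ with $\|\mathbf w\|_1\ge m/5$ and*

$$
\sup_{\kappa\in\mathcal K_L,\ \theta\in\Theta}\Big|\sum_iw_i\kappa(\mathbf x_i)\theta_i\Big|\le C\sqrt m\Big(2^{-b}\sqrt p+\sum_{l\ge0}2^{-l}A(N_l)\Big). \tag{5}
$$

**Proof.** Choose nets $\Theta_l\subseteq\Theta$ of radius $B4^{-l}m$ and size at most $4^{pl}$. Stop at the first level at which the radius is less than 1, so that the last net is $\Theta$. Let $U_0=\Theta_0$. For $l\ge1$, form $U_l$ by subtracting from each element of $\Theta_l$ a nearest element of $\Theta_{l-1}$. Every $\theta\in\Theta$ is a sum of one vector from each $U_l$, and

$$
|U_l|\le4^{pl},\qquad \|\mathbf u\|_2\le C2^{-l}\sqrt m\quad(\mathbf u\in U_l).
$$

By (4), the vectors $(u_i\,J_{N_l}\kappa(\mathbf x_i))_{i\le m}$, over all $l$, $\mathbf u\in U_l$, and $\kappa$, span a space of dimension at most $m/2$. Let $\Pi$ be the projection onto its orthogonal complement, and let $\mathbf w=\Pi\mathbf g$ with $\mathbf g$ standard Gaussian. Then the left side of (5) is at most

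$$
\sum_l\max_{\mathbf u\in U_l}T_{N_l,\mathbf u}(\mathbf w). \tag{6}
$$

Since $0\le\Pi_{ii}\le1$, we have $\mathbf E\|\mathbf w\|_1=\sqrt{2/\pi}\sum_i\sqrt{\Pi_{ii}}\ge\sqrt{2/\pi}\,\operatorname{tr}\Pi\ge0.39m$. The map $\mathbf g\mapsto\|\mathbf w\|_1$ is $\sqrt m$-Lipschitz, so Gaussian concentration gives

$$
\mathbf P\big[\|\mathbf w\|_1<m/5\big]\le e^{-m/60}. \tag{7}
$$

For $\mathbf u\in U_l$, consider the event

$$
T_{N_l,\mathbf u}(\mathbf w)\le2\,\mathbf E\,T_{N_l,\mathbf u}(\mathbf w)+3\|\mathbf u\|_2\sqrt{p\,(l-b)_+}. \tag{8}
$$

It fails with probability at most $\frac12\,16^{-p(l-b)_+}$. This follows from Markov's inequality if $l\le b$, and from Gaussian concentration if $l>b$. Each event (8) is a closed, symmetric convex set of vectors $\mathbf g$. By the correlation inequality and the bound $1-x\ge e^{-2x}$ on $[0,1/2]$, all these events hold together with probability at least

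$$
\exp\Big(-\sum_l4^{pl}16^{-p(l-b)_+}\Big)\ge\exp(-2\cdot4^{pb})\ge e^{-m/100}.
$$

This exceeds the bound in (7). Hence some $\mathbf w$ satisfies every inequality (8) and has $\|\mathbf w\|_1\ge m/5$. Substituting (8) and Lemma 2 into (6) proves (5). ∎

**Proof of Theorem 1.** We first reduce to one-sided margins. Suppose that $V_\gamma\le V$ for both $\{M_f^+\}$ and $\{M_f^-\}$, where $V\ge1$ is an integer, and that $\{M_f\}$ shatters $m=100V$ points. For each $S\subseteq[m]$ of size $4V$, one of the two one-sided margins is at most $r$ on a set $S'\subset S$ of size $2V$ and at least $r+\gamma$ outside $S$. Thus $S'$ is cut out of the points that remain after $S\setminus S'$ is deleted. By (3),

$$
\binom m{4V}\le2\binom m{2V}(100e)^V .
$$

This is impossible, since $\binom m{4V}/\binom m{2V}\ge24^{2V}>2(100e)^V$.

It remains to bound the number $m$ of points $(\mathbf x_i,y_i)$ shattered by one of the one-sided classes. Let $\Theta$ be the set of corresponding reward vectors. For any $\mathbf w\in\mathbb R^m$, subtract the two margin functions that cut out $\{i:w_i<0\}$ and its complement. Margins are convex combinations of products $\kappa\theta$, so

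$$
\gamma\|\mathbf w\|_1\le\sup_{\kappa,\theta}\sum_iw_i\kappa(\mathbf x_i)\theta_i+\sup_{\kappa,\theta}\sum_i(-w_i)\kappa(\mathbf x_i)\theta_i. \tag{9}
$$

If $d\le2$ we may assume $L\ge1$, since raising $L$ to 1 at most doubles $\Phi$. Under (4), Lemma 3 then gives

$$
\gamma\sqrt m\le C\Big(2^{-b}\sqrt p+\sum_l2^{-l}A(N_l)\Big). \tag{10}
$$

*The case $d=1$.* We may assume $m\ge200L$. Let $b$ be the largest integer with $4^{pb}\le m/(200L)$. Set $N_l=\lfloor L8^{b-l}\rfloor$ for $l\le b$, and $N_l=0$ otherwise. Since $p\ge2$, we have $\sum_l4^{pl}N_l\le2L4^{pb}$, so (4) holds. Also $A(N_l)\le\sqrt{2L}\,8^{-(b-l)_+/2}$, so the sum in (10) is at most $C2^{-b}\sqrt L$. Therefore

$$
\gamma^2m\le C(p+L)4^{-b}\le C(p+L)(L/m)^{1/p},
$$

which implies $m\le C(p+L)\gamma^{-2p/(p+1)}$.

*The case $d=2$.* We may assume $m\ge200$. Take $b=0$ and $N_l=\lfloor\sqrt m\,2^{-pl-l-1}\rfloor$, which satisfy (4). The number $\max\{N_l,L\}$ is at least $L$ and at least $\sqrt m\,2^{-pl-l-2}$. Hence

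$$
A(N_l)^2\le CL^2\min\{p(l+1),\log(e+m/L^2)\},
$$

and (10) yields

$$
\gamma^2m\le Cp+CL^2\min\{p,\log(e+m/L^2)\}.
$$

Either $m\le Cp/\gamma^2$, or $t=m/L^2$ satisfies $t\le C\gamma^{-2}\min\{p,\log(e+t)\}$. In the second case $t\le C\gamma^{-2}\min\{p,\log(e/\gamma)\}$.

*The case $d\ge3$.* Take $\mathbf w$ standard Gaussian in (9), and write $\omega(\cdot)$ for Gaussian width on the $m$ points. Pointwise, $(\kappa\theta-\kappa'\theta')^2\le2(\kappa-\kappa')^2+2(\theta-\theta')^2$. The Sudakov–Fernique inequality thus gives $\gamma m\le C(\omega(\mathcal K_L)+\omega(\Theta))$. Dudley's entropy integral and Haussler's bound give $\omega(\Theta)\le C\sqrt{pm}$.

Write $\kappa=\kappa(\mathbf 0)+L\psi$, where $\psi$ is 1-Lipschitz and vanishes at $\mathbf 0$. The class of such $\psi$ has sup-norm entropy at most $Ct^{-d}$ at radius $t$ [18]. Truncating Dudley's integral at $\eta=m^{-1/d}$, we get

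$$
\omega(\mathcal K_L)\le\sqrt m+CL\Big(\eta m+\sqrt m\int_\eta^1t^{-d/2}\,dt\Big)\le\sqrt m+CLm^{1-1/d}.
$$

So $\gamma m\le C(\sqrt{pm}+Lm^{1-1/d})$, and $m\le C\Phi(\gamma)$. ∎

## 4 The generalization error

We can now state the main upper bound. It allows the confidences to vanish, so it also covers base regressors that abstain on part of the input space.

**Theorem 2 (Sharpening of Theorem 5 of [1])** *Let $\mathcal H$ have pseudodimension at most $p$, and let the confidences belong to $\mathcal K_L$, $L\ge0$. For every $\mathcal D$, $n\ge1$, and $0<\delta<1$, with probability at least $1-\delta$ the following hold for all $f\in\mathcal C$ and all $0<\rho\le1$:*

$$
R(f)\le R^{(\rho)}(f)+C\sqrt{\frac{\Phi(\rho)+\log(1/\delta)}n}, \tag{11}
$$

$$
R(f)\le R^{(\rho)}(f)+C\sqrt{\frac{R^{(\rho)}(f)\,\Gamma}n}+\frac{C\,\Gamma}n,\qquad
\Gamma=\Phi(\rho)\log\Big(e+\frac n{\Phi(\rho)}\Big)+\log\frac1\delta. \tag{12}
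$$

Section 3 of [1] gives conditions under which LOCMEDBOOST reaches $R^{(\rho)}(f)=0$ in finitely many steps. By (12), its error is then $O(\Gamma/n)$.

Theorem 2 follows from Theorem 1 and a general lemma. The lemma is close to known results. Its first part is a margin version of the uniform convergence bounds of [19, 20]. Its second part extends the counting argument that Høgsgaard [8] used for zero training error. We use the following covering theorem for partial binary classes [20].

> If $V_\gamma(\mathcal M)\le V$, then for any $m$ points, any level $r$, and any $0<\eta\le1/2$, there is a family of at most $\exp(CV\log^2(1/\eta))$ subsets of $[m]$ with the following property. For each $M\in\mathcal M$, some member of the family contains $\{M\le r\}$ and avoids $\{M\ge r+\gamma\}$, with at most $\eta m$ exceptions in total.

**Lemma 4** *Let $V_{\rho/3}(\mathcal M)\le V$ for an integer $V\ge1$. For $M\in\mathcal M$, write $a=\mathbf P_{\mathcal D}[M\le0]$ and $b=\mathbf P_n[M\le\rho]$. Each of the following holds for all $M\in\mathcal M$ with probability at least $1-\delta$.*

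*(i) $a\le b+C\sqrt{(V+\log(1/\delta))/n}$.*

*(ii) $a\le b+C\sqrt{b\Gamma_0/n}+C\Gamma_0/n$, where $\Gamma_0=V\log(e+n/V)+\log(1/\delta)$.*

**Proof of (i).** We may assume $V\le n$. By McDiarmid's inequality it suffices to show that $\mathbf E\sup_M(a-b)\le C\sqrt{V/n}$. We symmetrize with a ghost sample. Fix $n$ pairs of points, and let a fair coin decide in each pair which point is the test point and which is the training point. Let $G(M)$ be the number of test points with $M\le0$ minus the number of training points with $M\le\rho$. We must show that $\mathbf E\sup_MG(M)\le C\sqrt{nV}$.

For a subset $S$ of the $2n$ indices, let $\Delta(S)$ be the number of its test points minus the number of its training points. This is a sum of $n$ random signs with coefficients in $\{-1,0,1\}$. The coefficient vector of $\Delta(S)-\Delta(S')$ has squared norm at most $2|S\triangle S'|$.

Apply the covering theorem with $\eta=V/(2n)$ at the levels $0,\rho/3,2\rho/3$, and enlarge the families by allowing any $V$ or fewer points to be changed. We obtain a family $\mathcal S$ with $\log|\mathcal S|\le\Lambda=CV\log^2(en/V)$. For each $M$ it contains sets $S_1,S_2,S_3$, chosen independently of the coins, such that

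$$
\{M\le(j-1)\rho/3\}\subseteq S_j\subseteq\{M<j\rho/3\}.
$$

Now $G(M)$ is at most the number of test points in $S_1$ minus the number of training points in $S_3$, and $S_1\subseteq S_2\subseteq S_3$. Hence

$$
G(M)\le\Delta(S_2),\qquad 2G(M)\le\Delta(S_1)+\Delta(S_3)-|S_3\setminus S_1|. \tag{13}
$$

Let $s=\sqrt{2n\Lambda}$. If $|S_3\setminus S_1|>2s$, then $G(M)\le(\max_{S\in\mathcal S}\Delta(S)-s)_+$. The expectation of this bound is at most $e^\Lambda\int_s^\infty e^{-t^2/(2n)}dt\le C\sqrt n$.

Let $\mathcal B$ consist of the sets $S_2$ of the remaining functions $M$. Each such $M$ has at most $2s$ points with $\rho/3<M<2\rho/3$. For $s/n\le\eta\le1/2$, the covering theorem therefore covers $\mathcal B$ by $\exp(CV\log^2(e/\eta))$ Hamming balls of radius $4n\eta$. The same bound holds for $\eta<\min\{s/n,1/2\}$, because then $\log(en/V)\le C\log(e/\eta)$ and $\log|\mathcal B|\le\Lambda$. Dudley's integral gives

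$$
\mathbf E\max_{S\in\mathcal B\cup\{\emptyset\}}\Delta(S)\le C\sqrt{nV}\int_0^1\log(e/t)\,dt\le C\sqrt{nV}.
$$

Together with (13), this proves (i). ∎

**Proof of (ii).** For $0<\lambda\le1/2$, let $W_M=\prod_{i}(1+\lambda a-\lambda I\{M(Z_i)\le\rho\})$. If $\mathbf E'$ denotes expectation over an independent sample $Z'_1,\dots,Z'_n$, then

$$
W_M=\mathbf E'\prod_i\big(1-\lambda+\lambda I\{M(Z_i)>\rho\}+\lambda I\{M(Z_i')\le0\}\big).
$$

Expanding the product shows that $\mathbf E\sup_MW_M$ is at most

$$
\sum_{J\subseteq[n]}\lambda^{|J|}(1-\lambda)^{n-|J|}\sum_{S\subseteq J}\mathbf P\big[\exists M:\ M(Z'_i)\le0\text{ on }S,\ M(Z_i)>\rho\text{ on }J\setminus S\big].
$$

Each probability is unchanged if $Z'_i$ is replaced by $Z_i$ for $i\in S$. The inner sum is then at most the expected number of sets cut out of $(Z_i)_{i\in J}$ at level 0. By (3), $\mathbf E\sup_MW_M\le(e+en/V)^V$.

Apply Markov's inequality for each $\lambda=2^{-j}$, $1\le j\le\log_2(8n)$, and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. With probability at least $1-\delta$, for all these $\lambda$ and all $M$,

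$$
\lambda(a-b)-\lambda^2(a+b)\le\frac{\log W_M}n\le\frac{C\Gamma_0}n .
$$

If $a-b<1/n$ there is nothing to prove. Otherwise take the largest of these $\lambda$ that does not exceed $(a-b)/(2(a+b))$. We get $(a-b)^2\le C(a+b)\Gamma_0/n$, which implies (ii). ∎

**Proof of Theorem 2.** For each $j\ge1$, apply both parts of Lemma 4 to $\{M_f\}$ with margin $2^{-j}$ and failure probability $\delta2^{-j-1}$. Given $\rho$, choose $j$ with $\rho/2\le2^{-j}\le\rho$. By Theorem 1 we can take $V\le C\Phi(2^{-j}/3)\le C\Phi(\rho)$. Furthermore, $j\le2/\rho\le\Phi(\rho)$ and $R^{(2^{-j})}(f)\le R^{(\rho)}(f)$. Lemma 1 now gives (11) and (12). ∎

## 5 Lower bounds

The next theorem shows that $\Phi(\rho)$ cannot be reduced in a bound that holds uniformly over $\mathcal C$, even if the confidences are bounded below by $1/2$.

**Theorem 3** *There are constants $\rho_0,c,C>0$, depending only on $d$, for which the following holds. Let $L\ge1$, $0<\rho\le\rho_0$, $p\ge2$, and $n\ge\Phi(\rho)$. If $d=1$, assume also that $p\ge C\log(1/\rho)$.*

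*(i) There are a class $\mathcal H$ of pseudodimension at most $p$ and a distribution $\mathcal D$ such that, with probability at least $1/20$, some $f\in\mathcal C$ satisfies*

$$
R(f)\ge R^{(\rho)}(f)+c\sqrt{\Phi(\rho)/n}.
$$

*(ii) If moreover $p\ge C\log\log n$, there are such $\mathcal H$ and $\mathcal D$ for which, with probability at least $1/2$, some $f\in\mathcal C$ satisfies*

$$
R^{(\rho)}(f)=0,\qquad R(f)\ge c\,\frac{\Phi(\rho)}n\log\Big(e+\frac n{\Phi(\rho)}\Big).
$$

*In both cases the confidences of $f$ take values in $[1/2,1]$.*

All responses will be 0, and all base regressors will take only the values $0$ and $\epsilon+1$. Then $M_f=M_f^+$, and any sign function on a finite set of inputs is the reward $\theta_h^+$ of such a regressor.

Consider $mk$ points divided into $m$ groups of size $k$. A set of points is *admissible* if it contains at most one point of each group. An *$(m,k)$-design* consists of $mk$ distinct points grouped in this way and a class $\mathcal H$ with $|\mathcal H|\le2^p$, subject to the following condition. For every admissible $S$, some $f\in\mathcal C$ with confidences in $[1/2,1]$ has $M_f<0$ on $S$ and $M_f>\rho$ on all other points. The size bound ensures that $\mathcal H$ has pseudodimension at most $p$.

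We build designs from two lemmas. The first turns correlation with random signs into control of every admissible set. Random base classes were used for margin lower bounds in [5].

**Lemma 5** *Let $\xi$ be uniform on $\{\pm1\}^q$. Let $a_1,\dots,a_q:\{\pm1\}^q\to[-B,B]$ satisfy $\mathbf E\,\xi_ia_i(\xi)\ge\gamma>0$ for all $i$. There are $K\le C(B/\gamma)^2q\log(2k)$ sign functions $\theta_1,\dots,\theta_K$ on $[q]\times[k]$ with the following property. For each admissible $S\subseteq[q]\times[k]$ there are $\xi^1,\dots,\xi^K\in\{\pm1\}^q$ such that*

$$
\frac1K\sum_ta_i(\xi^t)\theta_t(i,j)\quad\text{is}\quad\le-\tfrac78\gamma\ \text{ on }S\quad\text{and}\quad\ge-\tfrac18\gamma\ \text{ off }S, \tag{14}
$$

*and $\frac1K\sum_t|a_1(\xi^t)|\le\mathbf E|a_1(\xi)|+\gamma/8$.*

**Proof.** Choose all the signs $\theta_t(i,j)$ independently and uniformly. Given $S$, put $\xi^t_i=-\theta_t(i,j)$ if $(i,j)\in S$, and put $\xi_i^t=\theta_t(i,1)$ if $S$ misses group $i$. Each $\xi^t$ is uniform. The mean of $a_i(\xi^t)\theta_t(i,j)$ is at most $-\gamma$ on $S$, and at least $\gamma$ at the other points used to define $\xi^t$. At all remaining points it is zero by independence. There are $(k+1)^q$ admissible sets and $qk+1$ averages for each. By Hoeffding's inequality and a union bound, with positive probability every average is within $\gamma/8$ of its mean. ∎

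The second lemma produces the extra factor in the plane. We use the lower bound of Ajtai, Komlós, and Tusnády [21]: for large $r$, the expected cost of an optimal matching between two independent uniform samples of size $r$ in $[0,1]^2$ is at least $c\sqrt{r\log r}$.

**Lemma 6** *Let $d=2$. There are constants $c_1>0$ and $r_0\ge3$ with the following property. For each integer $r\ge r_0$ there are points $\mathbf v_1,\dots,\mathbf v_q\in\mathcal X$, where $c_1r\le q\le r$, and functions $\psi_\xi\in\mathcal K_1$, $\xi\in\{\pm1\}^q$, such that*

$$
\mathbf E\,\xi_i\psi_\xi(\mathbf v_i)\ge c_1\sqrt{(\log r)/r}\qquad\text{for every } i.
$$

**Proof.** By Kantorovich duality, the matching cost of two samples in the sup norm is $\sup_{\psi\in\mathcal K_1}\sum_i(\psi(X_i)-\psi(X_i'))$. Symmetrize, and fix a favorable realization of one sample. We obtain points $\mathbf v_1,\dots,\mathbf v_r$ with

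$$
\mathbf E\sup_{\psi\in\mathcal K_1}\sum_i\xi_i\psi(\mathbf v_i)\ge2c_2\sqrt{r\log r}
$$

for a constant $c_2>0$. Let $\psi_\xi$ attain the supremum. Put $e_i=\mathbf E\,\xi_i\psi_\xi(\mathbf v_i)$ and $J=\{i:e_i\ge c_2\sqrt{(\log r)/r}\}$. Apply Lemma 2 with $N=0$, $L=1$, $\mathbf w=\xi$, and $\mathbf u$ the indicator of $J$. It gives

$$
c_2\sqrt{r\log r}\le\sum_{i\in J}e_i\le C\sqrt{|J|\log(e+r)},
$$

so $|J|\ge cr$. Keep the points in $J$ and average $\psi_\xi$ over the other signs. The average belongs to $\mathcal K_1$ by convexity. ∎

**Lemma 7** *There is a constant $C_1$ for which the following holds. Let $L\ge1$ and let $\rho$ be at most a sufficiently small constant. Suppose that $d\ge2$ or $p\ge C_1\log(1/\rho)$. Suppose also that $k=1$ or $p\ge C_1\log\log(16k)$. Then there is an $(m,k)$-design with $m\ge c\Phi(\rho)$.*

**Proof.** Put $\gamma=32\rho$ and $\ell=\log\log(16k)$. We first show that it suffices to find sign functions $\theta_1,\dots,\theta_K$ on the points, with $2K+2\le2^p$, and for each admissible $S$ a function

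$$
F=\sum_t\beta_t\psi_t\theta_t,\qquad\beta_t\ge0,\quad\sum_t\beta_t\le2,\quad\psi_t:\mathcal X\to[-1,1]\ \ L\text{-Lipschitz},
$$

that satisfies the two inequalities in (14). Indeed, let $\mathcal H$ have the rewards $\pm\theta_t$ and $\pm1$. The identity

$$
\frac{\psi\theta}4=\frac12\cdot\frac{3+\psi}4\,\theta+\frac12\cdot\frac{3-\psi}4\,(-\theta)
$$

shows that $(F+20\rho)/12$ is the margin of a combined regressor with confidences in $[1/2,1]$. Any unused weight is assigned to a term with $\psi=0$. This margin is negative on $S$ and at least $4\rho/3$ elsewhere.

During the construction, several points may share a location in $\mathcal X$. There are finitely many strict margin inequalities and the confidences are continuous. We can therefore separate the points slightly at the end, keeping their rewards. We also use the fact that an $L$-Lipschitz function from a subset of $\mathcal X$ to $[-1,1]$ extends to one on $\mathcal X$.

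We give four constructions. In (a) and (b), $r$ is the largest odd integer not exceeding $1/(3\gamma^2)$. Khintchine's inequality gives $\mathbf E|\xi_1+\dots+\xi_r|/r\ge1/\sqrt{3r}\ge\gamma$.

*(a) If $p\ge C_1\max\{\log(1/\rho),\ell\}$, we can achieve $m\ge cp/\rho^2$.* This is the known term for constant confidences [5, 9]. Let $b=\lfloor p/4\rfloor$, and split $q=br$ signs into $b$ blocks of length $r$. For every $i$, let $a_i(\xi)=2^b$ if all the block sums are positive, and $a_i(\xi)=0$ otherwise. Then $\mathbf E a_i=1$ and $\mathbf E\,\xi_ia_i\ge\gamma$. Apply Lemma 5, and take $\psi_t\equiv1$ and $\beta_t=a_1(\xi^t)/K$. Here $2K+2\le C8^b\rho^{-4}\log(2k)\le2^p$ if $C_1$ is large.

In the other three constructions $\beta_t=1/K$, and we place several copies of $[q]\times[k]$ in $\mathcal X$. All copies use the same $\theta_t$. Each copy has its own vectors $\xi^t$, determined by the part of $S$ in that copy. We prescribe $\psi_t=a_i(\xi^t)$ at the location of its $i$th group.

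*(b) Under the condition of (a), we can achieve $m\ge cL/\rho^2$.* Take $q=r$ and $a_i(\xi)=\operatorname{sign}(\xi_1+\dots+\xi_r)$. Put each copy at a single location, using $1+\lfloor L/2\rfloor$ locations spaced $2/L$ apart on a line. The prescribed values are $L$-Lipschitz, and $2K+2\le C\rho^{-4}\log(2k)\le2^p$.

*(c) If $k=1$ or $p\ge C_1\ell$, we can achieve $m\ge c(L/\rho)^d$.* Take $q=1$ and $a_1(\xi)=\gamma\xi_1$. Put a copy at each point of a grid of spacing $2\gamma/L$. The prescribed values are $L$-Lipschitz, and $2K+2\le C\log(2k)\le 2^p$ when $p\ge C_1\ell$. If $k=1$ we can instead take $K=1$, $\theta_1\equiv1$, and $\psi_1=\pm\gamma$ on the grid, which works for every $p\ge2$.

*(d) If $d=2$ and $p\ge C_1\ell$, we can achieve $m\ge c(L/\rho)^2\min\{p,\log(e/\rho)\}$.* Apply Lemma 6 with $r=\lfloor\min\{2^{p/4},1/\rho\}\rfloor$, and put

$$
\sigma=\frac\gamma{c_1}\sqrt{\frac r{\log r}},\qquad a_i(\xi)=\sigma\psi_\xi(\mathbf v_i).
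$$

For large $C_1$ and small $\rho$ we have $r\ge r_0$ and $\sigma\le1$. Lemma 5 applies with $B=\sigma$ and gives $2K+2\le Cr^2\log(2k)\le2^p$.

Shrink the unit square, together with the points $\mathbf v_i$, to side $\sigma/L$. At least $(L/(3\sigma))^2$ copies fit into $\mathcal X$ at mutual distance at least $\sigma/L$. The prescribed values are $L$-Lipschitz within each copy. They are also $L$-Lipschitz between copies, since they lie in $[0,\sigma]$. The number of groups is at least

$$
c_1r\Big(\frac L{3\sigma}\Big)^2\ge c\Big(\frac L\rho\Big)^2\log r,
$$

as required.

We now combine the constructions. For $d=1$, use the better of (a) and (b), noting that $\Phi(\rho)\le(p+L)/\rho^2$. For $d\ge2$, construction (c) or (d) attains the second term of (2). In particular, if $d=2$, $k=1$, and $p<C_1\ell$, then $p$ is bounded and (c) suffices. The first term is attained by (a) if $p\ge C_1\log(1/\rho)$. Otherwise it is at most a constant times the second term, because $L\ge1$. ∎

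**Proof of Theorem 3.** Deleting groups from a design leaves a design. By Lemma 7, after decreasing $\rho_0$ we can fix an integer $m\ge2$ with $c\Phi(\rho)\le m\le\Phi(\rho)\le n$ such that an $(m,k)$-design exists for every $k$ allowed in that lemma. In both parts, $\mathcal D$ is uniform on the points of the design.

(i) Take $k=1$, and let $n_i$ be the number of occurrences of the $i$th point in $D_n$. By Lemma 1, the regressor associated with $S=\{i:n_i<n/m\}$ satisfies

$$
R(f)-R^{(\rho)}(f)=\frac W{2n},\qquad W=\sum_i|n_i-n/m|.
$$

Each $n_i$ has variance $v=(n/m)(1-1/m)\ge1/2$ and fourth central moment at most $3v^2+v\le5v^2$. Hölder's inequality gives $\mathbf EW\ge m\sqrt{v/5}$, while $\mathbf EW^2\le m^2v$. By the Paley–Zygmund inequality, $W\ge\mathbf EW/2\ge c\sqrt{mn}$ with probability at least $1/20$.

(ii) Let $\nu=n/m$, and let $k\ge2$ be the least integer with $k\log k\ge3\nu$. Then $k\le C\nu/\log(e+\nu)$, and the assumption on $p$ makes this $k$ allowed in Lemma 7.

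Condition on the number of sample points in each group. At least $m/2$ groups receive at most $2\nu$ sample points. By the negative association of occupancy counts, the probability that all $k$ points of such a group are observed is at most

$$
\big(1-(1-1/k)^{2\nu}\big)^k\le\exp(-k4^{-2\nu/k})\le1/e.
$$

The groups are conditionally independent. So with probability at least $1/2$, at least $m/4$ groups contain an unobserved point. Let $S$ contain one unobserved point from each of these groups. The associated regressor has $R^{(\rho)}(f)=0$ and

$$
R(f)\ge\frac1{4k}\ge c\,\frac mn\log\Big(e+\frac nm\Big).
$$

Since $c\Phi(\rho)\le m\le\Phi(\rho)$, the claim follows. ∎

## 6 Conclusion

For $d\ge2$, $L\ge1$, and small $\rho$, the worst-case gap between the error of a localized weighted median and its robust training error is of order $\sqrt{\Phi(\rho)/n}$ at every sample size $n\ge\Phi(\rho)$. When the robust training error vanishes and $p\ge C\log\log n$, the worst-case error is of order $(\Phi(\rho)/n)\log(e+n/\Phi(\rho))$. Both conclusions hold for $d=1$ when $p\ge C\log(1/\rho)$. For smaller $p$ on the line we have proved only the upper bounds. Like the bounds of [1], these results concern the whole class $\mathcal C$, and a particular run of LOCMEDBOOST may do better.
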